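\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}{\bm}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

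\begin{document}

\title{Exact tail asymptotics and block-augmented truncations of block-structured Markov chains with power-law rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study irreducible continuous-time Markov chains with levels $k=0,1,\dots$ and finitely many phases. The level jumps are bounded, except for disasters, and each rate is eventually zero or has an expansion in rational powers of $k$ with a summable relative remainder. We assume no block monotonicity, no drift condition and no nondegeneracy of the blocks. We first prove that, if such a chain is recurrent, then its invariant measure in each phase is asymptotically equivalent to a positive periodic sequence times $(k!)^a\rho^k\exp(\sum_\nu b_\nu k^{\kappa_\nu})k^\alpha(\log k)^r$. If the chain is ergodic, we then show that every irreducible chain that it block-wise dominates is ergodic, and that all its block-augmented truncations converge. The largest total variation error among these truncations at level $n$ has the exact order $n^\gamma(\log n)^s$ times the stationary mass above level $n$, for some $\gamma\ge0$ and integer $s$. Applications to queues close the paper.
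\end{abstract}

\section{Introduction}

Level-dependent quasi-birth-and-death processes (LD-QBDs) and other block-structured Markov chains describe systems with one unbounded coordinate, the level, and one finite coordinate, the phase. Retrial queues and queues with impatient customers are standard examples. Their stationary distributions are usually computed from a finite northwest corner of the generator. This raises two questions: how much error does the truncation cause, and how much mass lies above it?

Much of what is known about the first question rests on monotonicity. Gibson and Seneta~\cite{Gibs87} proved that all augmented truncations of an ergodic monotone chain converge, and Li and Zhao~\cite{Li00} extended this to block-augmented truncations of block-monotone chains. Masuyama~\cite{Masu17} developed the continuous-time theory for unbounded generators. He proved a comparison theorem for block-wise dominance, and he bounded the error of the last-column-block-augmented truncation of a chain dominated by an exponentially ergodic block-monotone one. He also showed that these hypotheses force the phase to be a Markov chain by itself \cite[Lemmas~3.1 and~3.3]{Masu17}, which excludes retrial queues with linear retrial rates. Without monotonicity, augmented truncations can diverge \cite{Wolf80,Infa22}. Convergence has been established in the presence of a suitable drift function that is nondecreasing in the level \cite{Masu17b}, or whose sublevel sets are the truncation sets \cite{Infa22}. Such a function has to be found separately for each model.

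The second question has been answered in special cases. Exact tail asymptotics are known for the M/M/$c$ retrial queue \cite{Liu10,Kim12} and for one-dimensional chains with asymptotically zero drift \cite{Deni13}. Hong, Zhang and Zhao~\cite{Hong13} studied exponential decay for state-dependent walks on a strip. The closest general result is due to Xu, Hansen and Wiuf~\cite{Xu20}. For chains with one phase, bounded jumps and power-law rates (with real exponents), they obtained bounds that sort the tails into three regimes, but not asymptotic equivalents. Avram, Matei and Zhao~\cite{Avra14} pointed out how few analytic results exist for LD-QBDs with polynomial rates, although the balance equations are of a classical type.

We answer both questions for irreducible chains whose level jumps are bounded, apart from disasters, and whose rates follow power laws with rational exponents (Assumption~\ref{as}). This class contains every irreducible LD-QBD with finitely many phases and polynomial or rational rates. The blocks may be singular, the limiting phase process may be reducible, different phases may run on different time scales, and the drift may be critical. Our results are the following.
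\begin{enumerate}
\item If the chain is recurrent, then its invariant measure satisfies
\[
\pi(k,i)\sim c_i(k)\,(k!)^{a}\rho^k\exp\Big(\sum_\nu b_\nu k^{\kappa_\nu}\Big)k^{\alpha}(\log k)^{r},
\]
where $c_i$ is positive and periodic. The other parameters may depend on the phase $i$, but not on the transitions near the boundary (Theorem~\ref{thm-tail}).
\item If the chain is ergodic, then so is every irreducible chain that it block-wise dominates. Neither chain has to be block-monotone (Theorem~\ref{thm-dom}).
\item If the chain is ergodic, then all its block-augmented truncations converge, and we determine their worst error up to constant factors (Theorem~\ref{thm-trunc}).
\end{enumerate}

The theory of Birkhoff and Trjitzinsky~\cite{Birk33} lists the possible asymptotic forms of solutions of the balance equations. It does not say which of them occur in $\vc\pi$, and it allows oscillating terms such as $\cos(\beta k)$ or $\cos(\beta\log k)$. We identify the order of $\vc\pi$ by pairing these solutions with bounded harmonic functions. We exclude nonperiodic oscillation with a nested sequence of polytopes, a device that goes back to Blackwell's work on nonhomogeneous chains~\cite{Blac45}. For the truncations, we construct a block-increasing drift function that has the same order as the mean passage time to the origin. It takes the place of block monotonicity.

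Section~\ref{sec-def} sets out the model, and Section~\ref{sec-diff} collects facts on difference equations. Sections~\ref{sec-tail}, \ref{sec-dom} and~\ref{sec-trunc} prove the three results in turn. Section~\ref{sec-app} contains applications and examples.

\section{Basic definitions and notation}\label{sec-def}

Let $\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$, $\bbD=\{1,\dots,d\}$ and $\bbF=\bbZ_+\times\bbD$. The sets $\bbF^{\le n}$, $\bbF^{<n}$ and $\bbF^{\ge n}$ are defined by restricting the level. For a vector $\vc h$ on $\bbF$, we write $\vc h(k)$ for its $k$th block and $h_i$ for the sequence $k\mapsto h(k,i)$. The vector of ones is $\vc e$, the indicator of a state $y$ is $\vc 1_y$, and $\|\cdot\|$ is the $\ell^1$ norm.

For sequences, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ eventually lies between two positive constants. We put $\Delta f(k)=f(k+1)-f(k)$. A sequence is \emph{flat} if it is $O(k^{-N})$ for every $N$. The letter $C$ denotes finite constants. All generators are stable and conservative, and the chain of a generator is the minimal one.

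\begin{defn}\label{def-rate}
A nonnegative sequence $f$ is a \emph{power-law rate} if it is eventually zero, or if for all large $k$
\begin{equation}\label{eq-rate}
f(k)=k^a\Big(c_0+\sum_{\nu\ge1} c_\nu k^{-\kappa_\nu}+\varepsilon(k)\Big),\qquad \sum_k|\varepsilon(k)|<\infty,
\end{equation}
where $c_0>0$, $a\in\bbQ$, the sum over $\nu$ is finite and $\kappa_\nu\in\bbQ\cap(0,1]$. Its \emph{principal part} is obtained by deleting $\varepsilon$. The rate is \emph{exact} if it is eventually zero or eventually equal to its principal part.
\end{defn}

Every eventually nonnegative polynomial, rational or algebraic function is a power-law rate. We make the following assumption on $\vc Q=(q(k,i;\ell,j))$.

\begin{assumpt}\label{as}
The generator $\vc Q$ on $\bbF$ is irreducible, and there is an $M\in\bbN$ such that:
\begin{enumerate}
\item[(i)] $q(k,i;\ell,j)=0$ whenever $|\ell-k|>M$ and $\ell\ge M$;
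\item[(ii)] $k\mapsto q(k,i;k+m,j)$ is a power-law rate for all $i,j\in\bbD$ and $|m|\le M$ with $(m,j)\neq(0,i)$;
\item[(iii)] the \emph{disaster rate} $k\mapsto\sum_{\ell<M}\sum_jq(k,i;\ell,j)$ is a power-law rate for all $i\in\bbD$.
\end{enumerate}
We call $\vc Q$ \emph{exact} if all these rates are exact.
\end{assumpt}

\begin{defn}[\cite{Li00,Masu17}]
A vector $\vc v$ is \emph{block-increasing} if every $v_i$ is nondecreasing. A generator $\vc Q'$ is \emph{block-wise dominated} by $\vc Q$, written $\vc Q'\prec_d\vc Q$, if $\sum_{m\ge\ell}q'(x;m,j)\le\sum_{m\ge\ell}q(x;m,j)$ for all $x$ and $(\ell,j)$ in $\bbF$.
\end{defn}

Fix the origin $o=(0,1)$ and put $q_o=|q(o,o)|$. Let $\tau_y$ be the hitting time of $y$, and let $T(x)=\EE_x\tau_o$. For $\bbU\subset\bbF$, let $g_{\bbU}(x,y)$ be the expected time spent at $y$ before leaving $\bbU$, starting from $x$. We abbreviate $g=g_{\bbF\setminus\{o\}}$ and $g_K=g_{\bbF^{\ge K}}$. Let $\theta(y)$ be the probability that an excursion from $o$ visits $y$.

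Suppose that $\vc Q$ is recurrent. It then has an invariant measure $\vc\pi$, unique up to a constant. In the ergodic case we normalize it and put $\ol\pi(n)=\sum_{k>n}\vc\pi(k)\vc e$. If the complement of $\bbU$ is finite and nonempty, the last-exit decomposition gives
\begin{equation}\label{eq-last}
\pi(y)=\sum_{z\notin\bbU}\sum_{x\in\bbU}\pi(z)q(z,x)g_{\bbU}(x,y),\qquad y\in\bbU.
\end{equation}
In particular, an excursion spends a mean time $\pi(y)/(\pi(o)q_o)$ at $y$. Hence, for $y,z\ne o$,
\begin{equation}\label{eq-theta}
\pi(y)=\pi(o)q_o\,\theta(y)g(y,y)\ge\pi(o)q_o\,\theta(z)g(z,y).
\end{equation}
Since excursions are finite, $\theta(k,i)\to0$ as $k\to\infty$.

The remainders in (\ref{eq-rate}) can be removed as follows. For large $N$, let $\vc Q^{[N]}$ agree with $\vc Q$ in the rows below level $N$. In the other rows, replace the rates in (ii) and (iii) by their principal parts, scaling all disasters from a given state by a common factor, and adjust the diagonal. Then $\vc Q^{[N]}$ is irreducible and exact.

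\begin{lem}\label{lem-red}
Suppose that Assumption~\ref{as} holds and $\vc Q$ is recurrent (resp.\ ergodic). Then so is $\vc Q^{[N]}$, and $g$, $\theta$ and $T$ for the two generators agree up to bounded factors. If the invariant measures are scaled to agree at $o$, then $\pi^{[N]}(y)/\pi(y)\to1$ as $N\to\infty$, uniformly in $y$.
\end{lem}

\begin{proof}
Lemma~\ref{lem-tree} applies to the two generators with $\eta=\eta_N\to0$. The probabilities that an excursion exceeds level $n$ are therefore comparable, uniformly in $n$, and so recurrence is preserved. Exhausting $\bbF\setminus\{o\}$ by finite sets gives $e^{-2\eta_N}g\le g^{[N]}\le e^{2\eta_N}g$. The other claims follow from (\ref{eq-last}), (\ref{eq-theta}) and $T(x)=\sum_yg(x,y)$.
\end{proof}

\section{Linear difference equations}\label{sec-diff}

This section describes the solutions of a linear difference system near infinity. We then show that a nonnegative solution can be replaced by one that does not oscillate.

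\subsection{Formal and actual solutions}

A \emph{germ} is a complex sequence defined for all large $k$. Equalities and inequalities between germs are meant eventually. Let $\cP$ be the field of formal Puiseux series in $1/k$ over $\bbC$. Let $\cK$ be the subfield of series that converge for large $k$, which we regard as germs.

A \emph{factor} is a germ
\begin{equation}\label{eq-factor}
E(k)=(k!)^a\rho^k\exp\Big(\sum_\nu b_\nu k^{\kappa_\nu}\Big)k^\alpha,
\end{equation}
where $a\in\bbQ$, $\rho\in\bbC\setminus\{0\}$, $b_\nu,\alpha\in\bbC$, the sum is finite and the $\kappa_\nu\in\bbQ\cap(0,1)$ are distinct. A \emph{monomial} is a factor times $(\log k)^r$ with $r\in\bbZ_+$. It is \emph{positive} if $\rho>0$ and $b_\nu,\alpha$ are real. The ratio of two distinct positive monomials is eventually monotone and tends to $0$ or $\infty$, so positive monomials are totally ordered. Each factor is uniquely a product $|E|\chi$ of a positive factor and a factor $\chi$ of modulus one, its \emph{unimodular part}.

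Two factors are in the same \emph{class} if their ratio is a rational power of $k$. A factor $E$, and its class, is \emph{growing} if $1/E$ is flat. A factor that is not growing is polynomially bounded. Put
\[
\cT=\bigoplus_{\text{classes}}E\,\cP[\log k].
\]
This is a ring on which the shift $Sf(k)=f(k+1)$ acts, because $SE/E\in\cK$. For a germ $f$ and $\wh f\in E\,\cP[\log k]$, we write $f\approx\wh f$ if, for every $N$, all sufficiently long partial sums of $\wh f$ differ from $f$ by $O(|E|k^{-N})$. This relation respects shifts, products, and sums within a class.

The next result is classical. For the formal part see \cite{Turr60,Praa83} and \cite[Chapter~6]{Put97}. For the analytic part see \cite{Birk33,Immi91}; a short proof for integer arguments is recalled in the appendix.

\begin{prop}\label{prop-BT}
The only shift-invariant elements of $\cT$ are the constants. For every invertible matrix $\vc A$ over $\cK$, the equation $S\vc Y=\vc A\vc Y$ has a formal solution $\wh{\vc F}\vc Z$, where $\wh{\vc F}$ is invertible over $\cP$ and $\vc Z=\operatorname{diag}(E_jk^{\vc N_j})$ is block diagonal, with factors $E_j$ and constant nilpotent matrices $\vc N_j$. Moreover, there is a matrix of germs $\vc F\approx\wh{\vc F}$ such that $\vc F\vc Z$ is an actual solution.
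\end{prop}

An \emph{oscillating sum} is a finite linear combination $t=\sum c_\chi\chi$ of distinct factors of modulus one. The \emph{mean} of a bounded germ $f$ is $\lim_n(\log n)^{-1}\sum_{k\le n}f(k)/k$, if the limit exists.

\begin{lem}\label{lem-mean}
The mean of an oscillating sum $t$ is its constant term $c_1$. If some coefficient of $t$ is nonzero, then $t\not\to0$. If, in addition, $t+o(1)\ge0$, then $c_1>0$.
\end{lem}

\begin{proof}
Let $\chi\ne1$ be a factor of modulus one. If $\rho\ne1$, then $\chi(k+1)=\rho\chi(k)+o(1)$, so $(1-\rho)\sum_{k\le n}\chi(k)/k=o(\log n)$. If $\rho=1$ and some $b_\nu\ne0$, then the Ces\`aro means of $\chi$ tend to zero by Fej\'er's equidistribution theorem \cite[Chapter~1, Section~2]{Kuip74}. Otherwise $\chi=k^\alpha$ with $\alpha\neq0$ imaginary, and $\sum_{k\le n}k^{\alpha-1}$ is bounded. Thus $\chi$ has mean zero in all cases. It follows that $t$ has mean $c_1$ and that $|t|^2$ has mean $\sum|c_\chi|^2$. Finally, if $f=t+o(1)\ge0$, then $|t|^2\le Cf+o(1)$, and we take means.
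\end{proof}

Let $\vc L$ be a square matrix over the ring $\cK[S,S^{-1}]$ of difference operators. It acts on column vectors from the left and, as a banded matrix indexed by levels, on row vectors from the right. We call $\vc L$ \emph{nondegenerate} if, for large $K$, it annihilates no nonzero column vector with finite support in $[K,\infty)$. Let $\cH$ and $\wh\cH$ be the spaces of solutions of $\vc L\vc h=\vc0$ in germs and in $\cT$. Define $\cH^*$ and $\wh\cH^*$ in the same way for $\vc\xi\vc L=\vc0$. Each formal space is the direct sum of its parts in the different classes.

\begin{lem}\label{lem-real}
Let $\vc L$ be nondegenerate. The following statements hold, as do their analogues for row vectors.
\begin{enumerate}
\item[(a)] There are matrices $\vc A$ and $\vc B$ over $\cK$, with $\vc A$ invertible, such that $\vc y\mapsto\vc B\vc y$ maps the solutions of $S\vc y=\vc A\vc y$ bijectively onto those of $\vc L\vc h=\vc0$, both in germs and in $\cT$.
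\item[(b)] For $y=(n,j)$ with $n$ large, there is a vector $\vc f_y$ that vanishes below level $n-C$ and satisfies $\vc L\vc f_y=-\vc1_y$. The germ $n\mapsto f_{(n,j)}(n,j)$ belongs to $\cK$.
\item[(c)] There is a linear bijection $\sigma:\wh\cH\to\cH$ with the following property. If $\wh{\vc h}$ lies in a single class, then $(\sigma\wh{\vc h})_i\approx\wh h_i$, and $(\sigma\wh{\vc h})_i=0$ whenever $\wh h_i=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The ring $\cK[S,S^{-1}]$ is left and right Euclidean. Hence $\vc U\vc L\vc V=\operatorname{diag}(l_1,l_2,\dots)$ for some invertible matrices $\vc U$ and $\vc V$ over it \cite[Chapter~3]{Jaco43}. If $l_j=0$, then $\vc L$ annihilates $\vc V\vc1_{(n,j)}\neq\vc0$ for all large $n$. So every $l_j$ is nonzero. Writing each scalar equation in companion form gives (a). For (b), solve $\operatorname{diag}(l_j)\vc z=-\vc U\vc1_y$ by forward recursion from zero, and put $\vc f_y=\vc V\vc z$. The value at $y$ is obtained by a fixed number of field operations. The same diagonal form serves for row vectors.

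For (c), fix a class. The entries of the formal solutions $\wh{\vc y}$ in this class span a finite-dimensional shift-invariant space over $\cK$. A basis of this space, written as a column $\wh{\vc z}$, satisfies an invertible first-order system over $\cK$. By Proposition~\ref{prop-BT} for that system, $\wh{\vc z}=\wh{\vc F}\vc Z\vc c$, where the constant vector $\vc c$ involves only columns of the given class. Send $\wh{\vc z}$ to $\vc F\vc Z\vc c$ and extend $\cK$-linearly. This map commutes with $S$ and respects expansions. Applying it entrywise, and summing over the classes, defines $\sigma$.

Now let $\wh{\vc h}\in\wh\cH$, and let $\omega$ be a positive monomial at least as large as the modulus of every monomial in $\wh h_i$. By construction,
\begin{equation}\label{eq-lead}
(\sigma\wh{\vc h})_i=\omega\cdot\Big(\sum_\chi c_\chi\chi+o(1)\Big),
\end{equation}
where $c_\chi$ is the coefficient of $\chi\omega$ in $\wh h_i$. If $\wh h_i\ne0$, the smallest such $\omega$ gives a nonzero coefficient. So $\sigma$ is injective by Lemma~\ref{lem-mean}. The two spaces have the same dimension by (a) and Proposition~\ref{prop-BT}.
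\end{proof}

\subsection{Nonnegative solutions}

Let $\phi(t)=\log(1+\log(1+t))$ for $t\ge0$. This function is increasing and concave, with $\phi(0)=0$ and $(1+t)^{-2}\le\phi'(t)\le(1+t)^{-1}$.

\begin{defn}
A nonnegative germ $f$ is \emph{steady} if $\Delta f=O(k^{-1-\delta})$ for some $\delta>0$. It is \emph{slow} if it is bounded below by some iterate $\phi^{\circ r}(k)$, and if $f\le k^\delta$ and $\Delta f\ge k^{-1-\delta}$ hold eventually for every $\delta>0$.
\end{defn}

Steady germs are bounded and slow germs tend to infinity. Both properties are preserved by $\phi$, and the sum of a slow germ and a steady germ is slow.

\begin{lem}\label{lem-pos}
Let $\vc L$ be real and nondegenerate, and let $\vc h\in\cH$ be nonnegative. Then there is a nonnegative $\vc h^+\in\cH$ with the following properties. If $h_i=0$, then $h_i^+=0$. Otherwise,
\[
h_i=\omega\cdot(t+o(1)),\qquad h_i^+\sim c\,\omega,
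\]
where $\omega$ is a positive monomial and $t$ is an oscillating sum with mean $c>0$. If $\omega$ is bounded, then $h_i^+$ is steady. If not, then $h_i^+$ is eventually increasing and $\phi(h_i^+)$ is slow.
\end{lem}

\begin{proof}
Take the part of $\sigma^{-1}\vc h$ that lies in the classes of positive factors, apply $\sigma$, and let $\vc h^+$ be the real part. The first claims follow from Lemma~\ref{lem-real}(c), (\ref{eq-lead}) and Lemma~\ref{lem-mean}. Moreover, $h_i^+$ equals $c\omega$ plus a finite real combination of smaller positive monomials plus $O(\omega k^{-3})$. A bounded positive monomial is steady, which settles the bounded case.

Suppose that $\omega\to\infty$. Then $\omega/\log k$ is eventually nondecreasing, so $\Delta\omega\ge\omega/(2k\log k)\ge1/(2k)$. The increments of the bounded monomials and of the remainder are therefore $o(\Delta\omega)$. If $\omega'=o(\omega)$ is unbounded, then $\omega'/\omega$ eventually decreases, so $0<\Delta\omega'\le(\omega'/\omega)\Delta\omega$. Hence $\Delta h_i^+\sim c\Delta\omega>0$, and
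\[
\log(1+h_i^+)\sim\log\omega,\qquad\Delta\log(1+h_i^+)\sim\Delta\log\omega.
\]
The leading term of $\log\omega$ is a positive multiple of $k\log k$, $k^\kappa$ with $0<\kappa\le1$, $\log k$ or $\log\log k$. In each case $\Delta\log\omega\ge(\log\omega)/(k\log^2k)$ eventually. Thus $\phi(h_i^+)$ is slow.
\end{proof}

\section{Exact tail asymptotics}\label{sec-tail}

\subsection{The order of the invariant measure}\label{subsec-order}

In this subsection $\vc Q$ is exact and recurrent. Let
\[
(\vc L\vc h)(k)=\sum_{|m|\le M}\vc Q(k;k+m)\vc h(k+m),
\]
where $\vc Q(k;\ell)$ is a block of $\vc Q$. The coefficients belong to $\cK$ and depend only on the principal parts of the rates. At high levels we have $\vc\pi\vc L=\vc0$, and $\vc L\vc h=\vc Q\vc h$ if $\vc h$ vanishes below level $M$. We take $K>3M$ so large that the finitely many germs under discussion are defined from level $K-M$ on and satisfy their equations from level $K$ on.

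Suppose that $\vc h$ is bounded and $\vc L\vc h=\vc0$ on $\bbF^{\ge K}$. Set $\vc h$ to zero below level $K-M$. Recurrence and optional stopping give
\begin{equation}\label{eq-max}
h(x)=\sum_{y\in\bbF^{\ge K}}\sum_{z\in\bbF^{<K}}g_K(x,y)q(y,z)h(z),\qquad x\in\bbF^{\ge K}.
\end{equation}
In particular, $|h(x)|\le\max_{z\in\bbF^{<K}}|h(z)|$, and so $\vc L$ is nondegenerate.

For a row vector $\vc\xi$ and a column vector $\vc h$, define
\[
W_N(\vc\xi,\vc h)=\sum_{\substack{k<N\le\ell\\ \ell-k\le M}}\big\{\vc\xi(k)\vc Q(k;\ell)\vc h(\ell)-\vc\xi(\ell)\vc Q(\ell;k)\vc h(k)\big\}.
\]
Direct subtraction gives Green's formula
\begin{equation}\label{eq-green}
W_{N+1}(\vc\xi,\vc h)-W_N(\vc\xi,\vc h)=\vc\xi(N)(\vc L\vc h)(N)-(\vc\xi\vc L)(N)\vc h(N).
\end{equation}
On $\cH^*\times\cH$, therefore, $W_N$ is eventually a constant $W$. The same expression, evaluated in $\cT$, defines a complex-valued pairing $\wh W$ on $\wh\cH^*\times\wh\cH$.

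\begin{lem}\label{lem-pair}
Both pairings are perfect. Let $\wh{\vc\xi}$ and $\wh{\vc h}$ lie in the classes of $E'$ and $E$. Then $\wh W(\wh{\vc\xi},\wh{\vc h})=0$ unless $EE'$ is in the class of $1$. If $EE'$ is not growing, then $W(\sigma\wh{\vc\xi},\sigma\wh{\vc h})=\wh W(\wh{\vc\xi},\wh{\vc h})$.
\end{lem}

\begin{proof}
The germ of $\vc f_y$ belongs to $\cH$, and (\ref{eq-green}) gives
\begin{equation}\label{eq-eval}
W(\vc\xi,\vc f_y)=-\xi(y).
\end{equation}
So no nonzero $\vc\xi$ is orthogonal to $\cH$. The same argument applies with rows and columns exchanged, and thus $W$ is perfect. In the first-order coordinates of Lemma~\ref{lem-real}(a), both pairings are given by the same matrix over $\cK$. This matrix is invertible because $W$ is perfect. The formal fundamental matrices are invertible over $\cT$, so $\wh W$ is perfect too.

Finally, $\wh W(\wh{\vc\xi},\wh{\vc h})$ is a constant that lies in $EE'\cP[\log k]$. It differs from the constant $W(\sigma\wh{\vc\xi},\sigma\wh{\vc h})$ by $|EE'|$ times a flat germ.
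\end{proof}

Let $\cB\subset\cH$ consist of the bounded solutions, and let $\wh\cB\subset\wh\cH$ consist of the formal solutions that contain only bounded monomials. By (\ref{eq-lead}) and Lemma~\ref{lem-mean}, $\cB=\sigma\wh\cB$. The space $\wh\cB$ is the direct sum of its parts in the different classes. It contains every solution in a flat class and no nonzero solution in a growing class. Let $\cA\subset\cH^*$ and $\wh\cA\subset\wh\cH^*$ be the annihilators of $\cB$ and $\wh\cB$.

Choose a basis $(\wh{\vc h}^{(r)})$ of $\wh\cH$ such that each $\wh{\vc h}^{(r)}$ lies in the class of a single factor $E_r$, and such that those with $r>r_0$ span $\wh\cB$. The element $\wh{\vc\xi}^{(r)}$ of the dual basis lies in the class of $1/E_r$, and those with $r\le r_0$ span $\wh\cA$. We omit the hats for the images under $\sigma$. Lemma~\ref{lem-pair} gives
\begin{equation}\label{eq-gram}
W(\vc\xi^{(r)},\vc h^{(r')})=\delta_{rr'}\quad\text{unless $E_{r'}/E_r$ is growing}.
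\end{equation}
If $r\le r_0<r'$, then neither $1/E_r$ nor $E_{r'}$ is growing. Hence $\vc\xi^{(r)}\in\cA$ for $r\le r_0$. Since $\dim\cA=r_0$, we have $\cA=\sigma\wh\cA$.

\begin{lem}\label{lem-order}
We have $\vc\pi\in\cA$. Every $\vc\xi\in\cA$ satisfies, for all large $N$,
\begin{equation}\label{eq-rep}
\xi(y)=\sum_{z\in\bbF^{<N}}\sum_{x\in\bbF^{\ge N}}\xi(z)q(z,x)g_N(x,y),\qquad y\in\bbF^{\ge N},
\end{equation}
and hence $|\xi(y)|\le C\pi(y)$. Moreover, $\pi(k,i)\asymp\omega_i(k)$, where $\omega_i$ is the largest modulus of a monomial in the $i$th component of an element of $\wh\cA$.
\end{lem}

\begin{proof}
Let $\vc h\in\cB$. Substitute (\ref{eq-max}) into the first term of $W_K(\vc\pi,\vc h)$ and (\ref{eq-last}) into the second. The results are equal, so $\vc\pi\in\cA$.

Next, $\vc h=g_N(\cdot,y)$ is bounded by $g_N(y,y)$, vanishes below level $N$, and satisfies $\vc L\vc h=-\vc1_y$ on $\bbF^{\ge N}$. Its germ lies in $\cB$. By (\ref{eq-green}), $0=W(\vc\xi,\vc h)=W_N(\vc\xi,\vc h)-\xi(y)$, which is (\ref{eq-rep}). Only states $z$ in the levels $N-M,\dots,N-1$ contribute, the coefficients are nonnegative, and $\vc\pi>\vc0$ satisfies the same identity. Thus $|\xi(y)|\le C\pi(y)$.

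Since $\vc\pi\in\sigma\wh\cA$, the monomial $\omega_i$ exists and $\pi(k,i)=O(\omega_i(k))$. Conversely, some $\vc\xi^{(r)}$ with $r\le r_0$ has $|\xi^{(r)}_i|\asymp\omega_i$.
\end{proof}

\subsection{Absence of nonperiodic oscillation}

\begin{thm}\label{thm-tail}
Suppose that Assumption~\ref{as} holds and $\vc Q$ is recurrent. Then there are an integer $p$, positive monomials $\omega_i$, and strictly positive sequences $c_i$ of period $p$ such that
\begin{equation}\label{eq-tail}
\pi(k,i)\sim c_i(k)\,\omega_i(k),\qquad i\in\bbD.
\end{equation}
The monomials are those of Lemma~\ref{lem-order}. They and $p$ are determined by the principal parts of the rates.
\end{thm}

\begin{proof}
Suppose first that $\vc Q$ is exact. Let $X$ be the group generated by the unimodular parts of the $E_r$ and by $\exp(2\pi\sqrt{-1}\,k/M)$. It is finitely generated, so $X=X_0\times X_1$, where $X_1$ is free abelian and $X_0=\{\zeta^k:\zeta^p=1\}$ for some multiple $p$ of $M$. Let $\cA_0$ be spanned by those $\vc\xi^{(r)}$, $r\le r_0$, for which the unimodular part of $E_r$ lies in $X_0$. Let $\cA_1$ be spanned by the others. We show that $\cA_1$ is negligible in every phase.

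Below, $k$ runs through large multiples of $p$, and $\iota=(m,i)$ runs through $\{0,\dots,p-1\}\times\bbD$. For $\chi\in X$, the ratio $\chi(k+m)/\chi(k)$ converges. Hence (\ref{eq-lead}) gives
\begin{equation}\label{eq-t}
\xi(k+m,i)=\omega_i(k+m)\{t_\iota[\vc\xi](k)+o(1)\},\qquad\vc\xi\in\cA,
\end{equation}
where $t_\iota$ is a linear map from $\cA$ to the group algebra $\bbC[X_1]$. This algebra is a ring of Laurent polynomials, so it has no zero divisors. The indicator of $p\bbN$ is the average of the elements of $X_0$. By Lemma~\ref{lem-mean}, therefore, a nonzero element of $\bbC[X_1]$ does not tend to zero along $p\bbN$, and its mean along $p\bbN$ is its constant term.

Let $c_\iota(\vc\xi)$ be the constant term of $t_\iota[\vc\xi]$. Then $c_\iota$ vanishes on $\cA_1$, and $t_\iota=c_\iota$ on $\cA_0$. Also $c_\iota(\vc\pi)>0$, because $\pi_i\asymp\omega_i$.

Define linear functionals on $\cA$ by
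\[
u_{k,\iota}(\vc\xi)=\frac{\xi(k+m,i)}{\pi(k+m,i)},
\]
and let $P_k$ be their convex hull. Apply (\ref{eq-rep}) with $N=k+p$ to both $\vc\xi$ and $\vc\pi$. Since $p\ge M$, each $u_{k+p,\iota}$ is a convex combination of the $u_{k,\iota'}$. So the polytopes $P_k$ decrease to a nonempty compact convex set $P$.

Let $u$ be an extreme point of $P$. Along any subsequence on which all the $u_{k,\iota}$ converge, their limits lie in $P$ and have $u$ in their convex hull. One of the limits must then be $u$. Consequently,
\begin{equation}\label{eq-min}
\min_\iota|u_{k,\iota}-u|\to0.
\end{equation}
We claim that some $t_\iota$ vanishes on $\ker u$. If not, choose for each $\iota$ a vector $\vc\xi^\iota\in\ker u$ with $t_\iota[\vc\xi^\iota]\ne0$. The numbers $u_{k,\iota}(\vc\xi^\iota)$ are bounded, so their product over $\iota$ tends to zero by (\ref{eq-min}). By (\ref{eq-t}) and $\pi_i\asymp\omega_i$, the product $\prod_\iota t_\iota[\vc\xi^\iota]$ also tends to zero along $p\bbN$. This is impossible, since it is a nonzero element of $\bbC[X_1]$.

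For this $\iota$, the nonzero functional $c_\iota$ vanishes on $\ker u$, so $u$ is a multiple of $c_\iota$. Thus every extreme point of $P$, and hence every point of $P$, vanishes on $\cA_1$. It follows that $\xi_i=o(\pi_i)$ for all $\vc\xi\in\cA_1$ and $i\in\bbD$. Decomposing $\vc\pi$ along $\cA_0\oplus\cA_1$, we obtain
\[
\pi(k+m,i)\sim c_{(m,i)}(\vc\pi)\,\omega_i(k+m),
\]
which is (\ref{eq-tail}).

In the general case, (\ref{eq-tail}) holds for every $\vc Q^{[N]}$ with the same $p$ and $\omega_i$. By Lemma~\ref{lem-red}, the upper and lower limits of $\pi_i/\omega_i$ along each residue class are finite and positive. Letting $N\to\infty$ shows that their ratio is one.
\end{proof}

We shall also need the order of the Green function on the diagonal.

\begin{lem}\label{lem-diag}
Under the conditions of Theorem~\ref{thm-tail}, there are $\gamma_i\in\bbQ$ and $s_i\in\bbZ_+$ such that, for $y=(k,i)$,
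\[
g(y,y)\asymp k^{\gamma_i}(\log k)^{s_i},\qquad\theta(y)\asymp\omega_i(k)k^{-\gamma_i}(\log k)^{-s_i}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem-red}, we may assume that $\vc Q$ is exact. The relation ``$E_{r'}/E_r$ is growing'' is a strict partial order. So the matrix in (\ref{eq-gram}), restricted to $r,r'\le r_0$, has an inverse $(H_{rr'})$, and again $H_{rr'}=\delta_{rr'}$ unless $E_{r'}/E_r$ is growing. Put
\[
\vc f=\vc f_y+\sum_{r,r'\le r_0}\vc h^{(r)}H_{rr'}\,\xi^{(r')}(y).
\]
By (\ref{eq-eval}), the germ of $\vc f$ is orthogonal to $\cA$, so $\vc f$ is bounded. Hence $\vc f-g_K(\cdot,y)$ is bounded and is annihilated by $\vc L$ on $\bbF^{\ge K}$. Its values in the levels $K-M,\dots,K-1$ are $O(\pi(y))$ by Lemma~\ref{lem-order}. Thus (\ref{eq-max}) gives $g_K(y,y)=f(y)+O(\pi(y))$.

By (\ref{eq-theta}), we also have $0\le g(y,y)-g_K(y,y)\le\max_{z\in\bbF^{<K}}g(z,y)=O(\pi(y))$, and $\pi(y)=o(g(y,y))$. Therefore $g(y,y)\sim f(y)$.

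As a function of $k$, the value $f(y)$ has an expansion in $\cP[\log k]$. Indeed, $f_y(y)\in\cK$, the terms with $r=r'$ lie in the class of $1$, and the other terms are flat. The expansion is nonzero because $g(y,y)\ge1/|q(y,y)|$. Its leading term gives the first claim, and (\ref{eq-theta}) gives the second.
\end{proof}

\section{Block-wise dominance without block monotonicity}\label{sec-dom}

Every irreducible recurrent chain has a function that tends to infinity and is superharmonic outside a finite set \cite{Mert78}. We need one that also increases with the level.

\begin{lem}\label{lem-slow}
If $\vc Q$ is exact and recurrent, then there is a vector $\vc w$ with slow components such that $\vc L\vc w\le\vc0$ eventually.
\end{lem}

\begin{proof}
For nonempty $J\subset\bbD$, let $\vc L_J$ be the restriction of $\vc L$ to the phases in $J$. We extend vectors by zero to the other phases and to low levels. The argument for (\ref{eq-max}) applies to $\vc L_J$, which is therefore nondegenerate. We prove the lemma for $\vc L_J$ by induction on $|J|$.

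\emph{Step 1.} We find $\vc h\ge\vc0$ with $\vc L_J\vc h\le\vc0$ such that, for each $i\in J$, either $h_i$ is steady or $\phi(h_i)$ is slow, and the second case occurs at least once. Form a directed graph on $J$, with an edge of weight $m$ from $i$ to $j$ for each eventually positive rate $q(k,i;k+m,j)$.

If the graph is not strongly connected, then some nonempty proper subset $J_1$ receives no edge from $J\setminus J_1$. Take the vector given by the induction hypothesis for $J_1$.

If no cycle has positive weight, take $h(k,i)=k+\psi(i)$, where $\psi(i)$ is the largest weight of a possibly empty walk from $i$. No transition increases this function.

In the remaining case every phase lies on a closed walk of positive weight. Put $\bbU=\{K,K+1,\dots\}\times J$. Then every state of $\bbU$ can be reached within $\bbU$ from some state of a fixed finite set $\bbU_0\subset\bbU$. Consider the probability of exceeding level $n$ before leaving $\bbU$, as a function of the initial state, and divide it by its maximum over $\bbU_0$. These functions are superharmonic on $\bbU$, so they are bounded at each state uniformly in $n$. A subsequence converges to a nonzero nonnegative vector that vanishes outside $\bbU$ and is annihilated by $\vc L_J$ on $\bbU$. By recurrence, this vector is unbounded. Lemma~\ref{lem-pos} now provides $\vc h$.

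\emph{Step 2.} Put $D(a,b)=\phi(a)+\phi'(a)(b-a)-\phi(b)\ge0$. At high levels,
\begin{equation}\label{eq-concave}
(\vc L_J\phi(\vc h))(x)=\phi'(h(x))(\vc L_J\vc h)(x)-\sum_{y\ne x}q(x,y)D(h(x),h(y))\le0.
\end{equation}
Let $J'\subsetneq J$ be the set of phases in which $\vc h$ is steady. If $J'$ is empty, take $\vc w=\phi(\vc h)$.

Otherwise, let $\vc w'$ be given by the induction hypothesis for $J'$. By (\ref{eq-concave}), we may replace $\vc w'$ by any iterate $\phi^{\circ r}(\vc w')$. Slow germs lie between $k^\delta$ and an iterate of $\phi$, so we can arrange that
\[
w'(k+m,j)=o\big(\phi(h(k,i))\big),\qquad|m|\le M,\ j\in J',\ i\in J\setminus J'.
\]
The components of $\vc w=\phi(\vc h)+\vc w'$ are slow, and $\vc L_J\vc w\le\vc0$ in the phases of $J'$. Let $x$ have its phase in $J\setminus J'$. If $y$ has its phase in $J'$, then $h(y)$ is bounded, so $D(h(x),h(y))\ge\phi(h(x))-C$. Summing over these $y$, we obtain from (\ref{eq-concave}) that, eventually,
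\[
(\vc L_J\vc w)(x)\le\sum_yq(x,y)\{w'(y)-\phi(h(x))+C\}\le0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem-drift}
Suppose that Assumption~\ref{as} holds and $\vc Q$ is ergodic.
\begin{enumerate}
\item[(a)] There are $\beta_i\ge0$ and $r_i\in\bbZ_+$ such that $1+T(k,i)\asymp k^{\beta_i}(\log k)^{r_i}$.
\item[(b)] If $\vc Q$ is exact, then there are nonnegative block-increasing vectors $\vc v$ and $\vc w$ such that $v(x)\le C(1+T(x))$, every $w_i$ tends to infinity, and $\vc Q\vc v\le-\vc e$ and $\vc Q\vc w\le\vc0$ outside a finite set.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem-red}, we may assume that $\vc Q$ is exact. Let $u(x)=\sum_yg_K(x,y)$. Then $1+u\asymp1+T$, and $(\vc u,1)$ is a nonnegative solution of
\begin{equation}\label{eq-ext}
\vc L\vc u+u_0\vc e=\vc0,\qquad Su_0-u_0=0.
\end{equation}
This system is nondegenerate because $\vc L$ is.

We first show that $\vc u$ is polynomially bounded. Use Lemma~\ref{lem-real}(c) for (\ref{eq-ext}) to separate the growing classes. Their $u_0$-components vanish, so $\vc u=\vc u'+\vc h$, where $\vc u'$ is polynomially bounded and $\vc h=\sum a_r\vc h^{(r)}\in\cH$. Suppose that $\vc h$ is not polynomially bounded. Among the $r$ with $a_r\ne0$, choose one with $|E_r|$ largest. Then $E_r$ is growing, so $\vc\xi=\vc\xi^{(r)}$ is flat and lies in $\cA$. By (\ref{eq-gram}), $W(\vc\xi,\vc h)=a_r$. On the other hand, $W_N(\vc\xi,\vc u')\to0$. Summing (\ref{eq-rep}) over $y$ gives $W_K(\vc\xi,\vc u)=\sum_{k\ge K}\vc\xi(k)\vc e$, and then (\ref{eq-green}) gives
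\[
W_N(\vc\xi,\vc u)=\sum_{k\ge N}\vc\xi(k)\vc e\to0.
\]
Hence $a_r=0$, a contradiction.

Apply Lemma~\ref{lem-pos} to (\ref{eq-ext}). The last component remains equal to one, so we obtain $\vc u^+\ge\vc0$ with $\vc L\vc u^+=-\vc e$. Mean passage times are minimal among such solutions, whence $\vc u\le\vc u^++C\vc e$. Write $u_i=\omega(t+o(1))$ and $u_i^+\sim c\omega$. If $\omega$ is bounded, so are both germs. Otherwise $c-t+o(1)\ge0$ while $c-t$ has mean zero, so $t=c$ by Lemma~\ref{lem-mean}. In both cases
\[
1+u_i\asymp1+u_i^+\asymp1+\omega.
\]
Since $\omega$ is polynomially bounded, (a) follows.

For (b), take $\vc w$ from Lemma~\ref{lem-slow} and put
\[
v(x)=u^+(x)+\frac{w(x)}{1+w(x)}.
\]
Concavity, used as in (\ref{eq-concave}), gives $\vc L\vc v\le-\vc e$. The second term is bounded, and yet its increments eventually exceed $k^{-1-\delta}$ for every $\delta>0$, because $\vc w$ is slow. Each $u_i^+$ is steady or eventually increasing. So every $v_i$ is eventually increasing. It remains to set $\vc v$ and $\vc w$ to zero below a sufficiently high level.
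\end{proof}

\begin{thm}\label{thm-dom}
Suppose that Assumption~\ref{as} holds and $\vc Q$ is ergodic. There are $K$ and $C$, depending only on $\vc Q$, with the following property. For every generator $\vc Q'\prec_d\vc Q$ and every $x\in\bbF$, the $\vc Q'$-chain started at $x$ reaches $\bbF^{<K}$ almost surely, in mean time at most $C(1+T(x))$. In particular, $\vc Q'$ is non-explosive, and it is ergodic if it is irreducible.
\end{thm}

\begin{rem}
Lemmas~3.4 and~3.5 of \cite{Masu17} transfer non-explosion and ergodicity when one of the two generators is block-monotone. Here neither need be, and the rates of $\vc Q'$ need not follow power laws.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-dom}]
Let $\vc Q^\circ=\vc Q^{[N]}$ for a fixed large $N$. Take $\vc v$ and $\vc w$ from Lemma~\ref{lem-drift}(b) for $\vc Q^\circ$, and choose $K$ so that the drift inequalities hold on $\bbF^{\ge K}$.

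We construct, row by row, a generator $\vc Q''$ that is related to $\vc Q^\circ$ as $\vc Q'$ is to $\vc Q$. Fix $x$, and choose $\Lambda$ so that $\vc a=q(x,\cdot)+\Lambda\vc1_x$ and $\vc a'=q'(x,\cdot)+\Lambda\vc1_x$ are nonnegative. In each phase, the tail sums of $\vc a'$ are at most those of $\vc a$. The total masses are equal, so the masses in each phase are equal too. Quantile coupling gives $\vc a'=\vc a\vc R$ for a stochastic matrix $\vc R$ that preserves the phase and never raises the level. Let $\vc a^\circ$ agree with $\vc a$ at $x$ and with $q^\circ(x,\cdot)$ elsewhere, and put $q''(x,y)=(\vc a^\circ\vc R)(y)$ for $y\ne x$. For block-increasing $\vc f$,
\[
(\vc Q''\vc f)(x)=\sum_y(\vc a^\circ\vc R)(y)\{f(y)-f(x)\}\le(\vc Q^\circ\vc f)(x).
\]

By Dynkin's formula, the $\vc Q''$-chain started at $x\in\bbF^{\ge K}\cap\bbF^{\le n}$ leaves this set in mean time at most $v(x)$. It leaves upward with probability at most $w(x)/\min_iw(n+1,i)$, which tends to zero. The off-diagonal entries of $\vc Q''$ and $\vc Q'$ satisfy the same ratio bounds as those of $\vc Q^\circ$ and $\vc Q$. By Lemma~\ref{lem-tree}, both estimates hold for $\vc Q'$ up to a constant that depends only on $\vc Q$. Letting $n\to\infty$ and using Lemma~\ref{lem-red} proves the first claim. The rows of $\vc Q'$ have finite support, so the chain returns to the finite set $\bbF^{<K}$ in finite mean time. The other claims follow.
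\end{proof}

\section{Block-augmented truncations}\label{sec-trunc}

We use the finite form of \cite[Definition~4.1]{Masu17}.

\begin{defn}
A \emph{block-augmented truncation} of $\vc Q$ at level $n$ is a generator $\vc Q_*$ on $\bbF^{\le n}$ such that, for all $x,y\in\bbF^{\le n}$ and $j\in\bbD$,
\[
q_*(x,y)\ge q(x,y),\qquad\sum_{\ell\le n}q_*(x;\ell,j)=\sum_{\ell\ge0}q(x;\ell,j).
\]
\end{defn}

Thus each jump to a level above $n$ is redirected to a level at most $n$, and its target phase is kept. The last-column (LC) and first-column (FC) block-augmented truncations always redirect to level $n$ and level $0$, respectively. Let $\cE(n)$ be the supremum of $\|\vc\pi_*-\vc\pi\|$ over all stationary distributions $\vc\pi_*$, extended by zero, of all block-augmented truncations at level $n$. Every distribution on $\bbF^{\le n}$ is at distance at least $2\ol\pi(n)$ from $\vc\pi$.

\begin{thm}\label{thm-trunc}
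Suppose that Assumption~\ref{as} holds and $\vc Q$ is ergodic.
\begin{enumerate}
\item[(a)] For all large $n$, every block-augmented truncation has a unique stationary distribution, and $\cE(n)\to0$.
\item[(b)] There are $\gamma\ge0$ and $s\in\bbZ$ such that
\begin{equation}\label{eq-error}
\cE(n)\asymp\sum_{i\in\bbD}\frac{1+\EE_{(n+1,i)}\tau_o}{\EE_o\tau_{(n+1,i)}}\asymp n^\gamma(\log n)^s\,\ol\pi(n).
\end{equation}
\item[(c)] This order is attained by redirecting to any fixed level $\ell_0\ge M$. If the disaster rates are bounded, it is also attained by the FC-block-augmented truncation.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\lambda(y)$ be the probability that an excursion from $o$ leaves $\bbF^{\le n}$ and first does so by a jump to $y$. Put
\[
\delta_n=\sum_y\lambda(y)\{1+T(y)\}=\|\vc\lambda\|+\vc\lambda\vc T.
\]
The term $\vc\lambda\vc T$ is the expected duration of the part of an excursion that follows its first exit from $\bbF^{\le n}$. So $\delta_n\to0$ by dominated convergence. We prove that $\cE(n)\asymp\delta_n$.

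\emph{Passage times.} Complete $\vc Q_*$ with the rows of $\vc Q$ above level $n$. The result is block-wise dominated by $\vc Q$, so Theorem~\ref{thm-dom} applies. For each state of $\bbF^{<K}$, fix a path to $o$ that is possible for $\vc Q$. Choose $n_0$ so that all these paths lie in $\bbF^{\le n_0-M}$, and let $n\ge n_0$. From $\bbF^{<K}$, the truncated chain follows the fixed path with probability bounded away from zero. If it deviates, it is in $\bbF^{\le n_0}$, from where it returns to $\bbF^{<K}$ in bounded mean time. Repeating these trials shows that its mean passage times to $o$ satisfy
\begin{equation}\label{eq-Tstar}
T_*(x)\le C\{1+T(x)\},\qquad x\in\bbF^{\le n},
\end{equation}
with $C$ independent of $n$ and $\vc Q_*$. In particular, $\vc\pi_*$ is unique.

\emph{Upper bound.} Let $\vc\zeta$ and $\vc\zeta_*$ be the mean occupation measures of a cycle from $o$ in the two chains. Then $\vc\pi=\vc\zeta/\|\vc\zeta\|$, $\vc\pi_*=\vc\zeta_*/\|\vc\zeta_*\|$ and $\zeta(o)=\zeta_*(o)=1/q_o$. Couple the two cycles so that they agree until the first redirected jump. Let $\vc\lambda_*$ be the defective law of the state to which that jump is redirected. Then
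\begin{equation}\label{eq-cycle}
\|\vc\zeta-\vc\zeta_*\|\le\vc\lambda\vc T+\vc\lambda_*\vc T_*,\qquad
\|\vc\zeta\|-\|\vc\zeta_*\|=\vc\lambda\vc T-\vc\lambda_*\vc T_*.
\end{equation}
Redirection preserves the phase and lowers the level. By Lemma~\ref{lem-drift}(a), $1+T(\ell,j)\le C\{1+T(k,j)\}$ for $\ell\le k$. Together with (\ref{eq-Tstar}), this gives $\vc\lambda_*\vc T_*\le C\delta_n$. Therefore
\[
\|\vc\pi_*-\vc\pi\|\le2\|\vc\zeta-\vc\zeta_*\|/\|\vc\zeta\|\le C\delta_n,
\]
which proves (a).

\emph{Lower bound.} Redirect to a fixed level $\ell_0$ as in (c), with $\ell_0=0$ allowed if the disaster rates are bounded. In either case the columns of $\vc Q$ at level $\ell_0$ are bounded. The stationary rate of redirected jumps is at least $\|\vc\lambda\|/\|\vc\zeta_*\|$. It equals
\[
\sum_j\big(\vc\pi_*(\vc Q_*-\vc Q)\big)(\ell_0,j)=\sum_j\big((\vc\pi-\vc\pi_*)\vc Q\big)(\ell_0,j).
\]
Since $\|\vc\zeta_*\|$ is bounded, we get $\|\vc\lambda\|\le C\|\vc\pi_*-\vc\pi\|$. Comparing the two distributions at $o$ gives $\big|\|\vc\zeta\|-\|\vc\zeta_*\|\big|\le C\|\vc\pi_*-\vc\pi\|$. By (\ref{eq-Tstar}), $\vc\lambda_*\vc T_*\le C\|\vc\lambda\|$. The equality in (\ref{eq-cycle}) now yields $\delta_n\le C\|\vc\pi_*-\vc\pi\|$. This proves (c) and $\cE(n)\asymp\delta_n$.

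\emph{The order of $\delta_n$.} The measure $\vc\lambda$ is carried by the levels $n+1,\dots,n+M$, and $\lambda(y)\le\theta(y)$. Conversely, an excursion cannot visit a state $y$ in these levels before its first exit from $\bbF^{\le n}$, so $\theta(y)\{1+T(y)\}\le\delta_n$. By Lemmas~\ref{lem-diag} and~\ref{lem-drift},
\[
\theta(k,i)\{1+T(k,i)\}\asymp\omega_i(k)k^{\beta_i-\gamma_i}(\log k)^{r_i-s_i}.
\]
The right side is eventually monotone and tends to zero. Hence
\begin{equation}\label{eq-delta}
\delta_n\asymp\sum_i\theta(n+1,i)\{1+T(n+1,i)\}\asymp\sum_i\omega_i(n+1)n^{\beta_i-\gamma_i}(\log n)^{r_i-s_i}.
\end{equation}
Wald's identity, applied to the cycles up to the first one that visits $y$, gives $\EE_o\tau_y+T(y)=\|\vc\zeta\|/\theta(y)$. Since $\theta(y)T(y)\to0$, we have $\theta(y)\asymp1/\EE_o\tau_y$. This proves the first relation in (\ref{eq-error}).

Let $\omega$ be the largest of the $\omega_i$. It is summable, and $\ol\pi(n)\asymp\sum_{k>n}\omega(k)\asymp n^c\omega(n+1)$. Here $c=0$ if $\omega$ decays at least geometrically, $c=1-\kappa$ if $-\log\omega\asymp k^\kappa$ with $0<\kappa<1$, and $c=1$ if $\omega=k^\alpha(\log k)^r$, in which case $\alpha<-1$. Each ratio $\omega_i/\omega$ is either flat or a power of $k$ times an integer power of $\log k$. So (\ref{eq-delta}) gives the second relation in (\ref{eq-error}). Finally, $\gamma\ge0$ because $\cE(n)\ge2\ol\pi(n)$.
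\end{proof}

\begin{rem}
The error of the LC-block-augmented truncation lies between $2\ol\pi(n)$ and $\cE(n)$; we do not determine its exact order. If $\ol\pi$ is flat, however, every block-augmented truncation has error $\ol\pi(n)^{1+o(1)}$. On the logarithmic scale it is then as accurate as the censored chain, which is optimal \cite{Zhao96}.
\end{rem}

\section{Applications}\label{sec-app}

\subsection{Queues}

Consider a multiserver retrial queue with a batch Markovian arrival process (BMAP), bounded batch sizes, phase-type service times, and exponential retrial and patience times. Take the orbit size as the level. All rates are affine in the level, so Assumption~\ref{as} holds whenever the generator is irreducible. The phase transition rates depend on the level, so the generator is not block-wise dominated by any block-monotone one \cite[Lemma~3.3]{Masu17}. Theorems~\ref{thm-tail} and~\ref{thm-trunc} nevertheless apply whenever the queue is ergodic.

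For the queue of \cite[Section~6]{Masu17} with bounded batches and unbounded departure rates, the error can be made explicit.

\begin{coro}
Let customers arrive according to a BMAP with bounded batch sizes, and let them depart singly at rate $\mu(k)>0$ when $k\ge1$ are present. Suppose that there are no disasters, that the generator is irreducible, and that $\mu$ is a power-law rate with exponent $a>0$. Then the queue is ergodic, (\ref{eq-tail}) holds with a negative power of $k!$ in every phase, and
\[
\frac{\cE(n)}{\ol\pi(n)}\asymp
\begin{cases}n,&a<1,\\ n\log n,&a=1,\\ n^a,&a>1.\end{cases}
\]
\end{coro}

\begin{proof}
The drift of $2^k$ is at most $(C-\mu(k)/2)2^k$, so the queue is ergodic. Balancing the flow across a level gives $\mu(k)\vc\pi(k)\vc e\le C\sum_{m=1}^M\vc\pi(k-m)\vc e$. This forces a negative power of $k!$ in the largest $\omega_i$, and hence $\ol\pi(n)\asymp\vc\pi(n+1)\vc e$.

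Put $V(k)=\sum_{\ell=1}^k1/\mu(\ell)$. Its drift tends to $-1$, and a descending path visits every level. Thus $1+T(k,i)\asymp V(k)$.

From $y=(k,i)$, the first jump is a departure with probability tending to one. Since $2^k$ is superharmonic at high levels, the chain then reaches $\bbF^{<K}$ before returning to $y$ with probability at least $1/2$. From there it reaches $o$ before $y$ with probability tending to one. Hence $g(y,y)\asymp1/\mu(k)$. Now (\ref{eq-theta}) and (\ref{eq-delta}) give $\cE(n)\asymp\mu(n)V(n)\ol\pi(n)$.
\end{proof}

\subsection{Examples concerning sharpness}

Each term in (\ref{eq-tail}) is needed.
\begin{enumerate}
\item For the infinite-server queue with unit service rate and pairs arriving at rate one, the generating function of $\vc\pi$ is proportional to $\exp(z+z^2/2)$. The classical asymptotics of the involution numbers give $\pi(k)\sim c\,(k!)^{-1/2}e^{\sqrt k}k^{-1/4}$.
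\item Let $d=2$, with jumps $(k,i)\to(k+1,i)$ at rate $k+1$, and jumps $(k,1)\to(k,2)$ and $(k,2)\to o$ at rate one. Then $\pi(k,1)=c/\{(k+1)(k+2)\}$ and $\pi(k,2)\sim c\,k^{-2}\log k$.
\item Let $d=1$, with jumps $k\to k+2$ at rate one, $k+2\to k$ at rate two, and $0\leftrightarrow1$ at rate one. Then $\pi(2k)=\pi(2k+1)=c\,2^{-k}$, so the periodic sequence is not constant.
\end{enumerate}

The summability in (\ref{eq-rate}) cannot be replaced by $\varepsilon(k)=O(1/k)$. The birth-and-death process with death rate $2$ and birth rates $1+\cos(\log k)/k$ has $\pi(k)\sim c\,2^{-k}e^{\sin\log k}$.

The exponent $s$ in (\ref{eq-error}) can be negative. With birth rates $(k+1)^3$ and death rates $k(k+1)^2$, we have $\ol\pi(n)\asymp1/n$, $T$ is bounded and $\theta(k)\asymp1/\log k$. Thus $\cE(n)\asymp1/\log n$.

Finally, Theorem~\ref{thm-trunc} needs some regularity of the rates. Following \cite[Example~1]{Infa22}, let the jumps $2k\to2k+1$ and $2k\to0$ have rate $1/2$, and let $2k+1\to2k+2$ have rate one. With $d=1$, the rates depend on the parity of the level, and the last-column truncation at an odd $n$ makes $n$ absorbing. With the blocks $\{2k,2k+1\}$, Assumption~\ref{as} holds and every block-augmented truncation converges.

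\appendix
\section{Basic lemmas}

The following lemma is a form of the entrywise perturbation principle of O'Cinneide~\cite{OCin93}.

\begin{lem}\label{lem-tree}
Let two generators satisfy $e^{-\epsilon(x)}q(x,y)\le q'(x,y)\le e^{\epsilon(x)}q(x,y)$ for $x\ne y$, where $\epsilon\ge0$ and $\eta=\sum_x\epsilon(x)<\infty$. Let $\bbU$ be a finite set that contains no closed class. Then the Green functions of $\bbU$ agree up to a factor $e^{2\eta}$, and the exit distributions from $\bbU$ agree up to a factor $e^{3\eta}$.
\end{lem}

\begin{proof}
The Green function is the inverse of the restriction of $-\vc Q$ to $\bbU$. By the all-minors matrix-tree theorem \cite{Chai82}, the determinant and each cofactor of this matrix are sums, over forests, of products of off-diagonal rates. Each product contains at most one rate from each row, so it changes by at most a factor $e^\eta$. Cramer's rule gives the first claim. The second follows because the probability of exiting at $z$ is $\sum_{y\in\bbU}g_{\bbU}(x,y)q(y,z)$.
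\end{proof}

\begin{proof}[Proof of the analytic part of Proposition~\ref{prop-BT}]
We use the discrete Levinson argument; see \cite{Benz87}. By Borel's lemma there is a matrix of germs $\vc F_1\approx\wh{\vc F}$, and then $\vc F_1^{-1}\approx\wh{\vc F}^{-1}$. The substitution $\vc y=\vc F_1\vc z$ gives $S\vc z=\{(S\vc Z)\vc Z^{-1}+\vc R\}\vc z$ with $\vc R$ flat. Let $\vc z_0$ be a column of $\vc Z$ with factor $E$, and let $\vc P$ project onto the blocks for which $E_j/E$ is flat. The operator
\[
(\Gamma\vc f)(k)=\sum_{K\le\ell<k}\vc Z(k)\vc P\vc Z(\ell+1)^{-1}\vc f(\ell)-\sum_{\ell\ge k}\vc Z(k)(\vc I-\vc P)\vc Z(\ell+1)^{-1}\vc f(\ell)
\]
solves $S\vc z=(S\vc Z)\vc Z^{-1}\vc z+\vc f$. In the first group of blocks, $|E_j/E|k^N$ eventually decreases for every $N$. In the second, $|E_j/E|k^c$ eventually increases for a fixed $c$. So there is a $c'$ such that, for every large $N$, the bound $|\vc f|\le|E|k^{-N}$ implies $|\Gamma\vc f|\le C_N|E|k^{c'-N}$, with $C_N$ independent of $K$.

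For large $K$, the map $\vc f\mapsto\Gamma\vc R(\vc z_0+\vc f)$ is therefore a contraction in the norm $\sup_{k\ge K}|\vc f/E|$. At its fixed point, $\vc f/E$ is flat. The solutions $\vc z_0+\vc f$ form a matrix $(\vc I+\vc R')\vc Z$ with $\vc R'$ flat, and we take $\vc F=\vc F_1(\vc I+\vc R')$.
\end{proof}

\end{document}
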